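# How Many Points Must Online k-means Mark as Outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $k$-means with $z$ outliers, an algorithm decides on the arrival of each point whether to open it as a center and whether to mark it as an outlier. Both decisions are final. Suppose the optimal cost is known only up to a factor $\Delta$. For any $L\ge\log n$, the constant-factor algorithm of Bhaskara and Ruwanpathirana (2020) opens $O(kL\log\Delta)$ centers and marks $O(z\log\Delta)$ points. We determine how far the number of marks can be reduced, for Euclidean inputs of unrestricted dimension.

1. If only unmarked inliers are charged, as in their analysis, the optimal number of marks with that many centers is $\Theta(z(1+\log\Delta/\log L))$. This holds for $k\ge2$ and any constant ratio of at least 4, when $L\gtrsim\log n$, $z\gtrsim kL\log L$ and $n\ge\mathrm{poly}(z,\log\Delta)$.

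2. If every unmarked point is charged, we find the leading constant as $k,\Delta\to\infty$. For a fixed ratio $\alpha>2$, the optimal number of marks is $(1+o(1))\,z\ln\Delta/(1+\lambda)$, where $\lambda>0$ solves $e^\lambda=\frac\alpha2(1+\lambda)$.

3. For the same objective, every $k$, and a fixed non-integer $\beta>1$, the best ratio achievable with $\beta z$ marks is $\Theta(\Delta^{1/\lfloor\beta\rfloor})$ as $\Delta\to\infty$.

The last two statements concern algorithms with $o(z)$ centers and success probability $1-o(1)$. They assume $z\gg k\log n\log\Delta$ and $n\gg z\log\Delta$.

## 1. Introduction

A few distant points can dominate the $k$-means objective. A standard remedy, going back to Charikar et al. (2001), is to let a solution discard $z$ points and pay only for the rest. Offline, a constant-factor approximation is possible without exceeding either $k$ or $z$ (Krishnaswamy et al., 2018). Faster algorithms sample centers according to truncated squared distances (Bhaskara et al., 2019), and oversampling brings the number of points they discard down to $(1+\epsilon)z$ (Grunau and Rozhoň, 2022). These sampling methods need the scale of the optimal cost. An offline algorithm can try every scale and keep the best answer.

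**Online model.** We study the setting in which points arrive in an arbitrary order, and a point can be opened as a center only when it arrives. Many algorithms here build on the sampling rule of Meyerson (2001), together with a guess for the optimum that is raised whenever too many centers have been opened (Charikar et al., 2003; Liberty et al., 2016). Lower bounds on the number of centers, without outliers, appear in Liberty et al. (2016), Moshkovitz (2021) and Bhattacharjee and Moshkovitz (2021).

Bhaskara and Ruwanpathirana (2020) brought outliers into this model. Their algorithm caps the sampling probabilities and irrevocably marks the points that reach the cap. Every doubling of the guess spends a fresh allowance of marks. If the initial guess is too small by a factor $\mathrm{poly}(n)$, their bound is $O(z\log n)$ marks. In the related work of Guo et al. (2021) on consistent clustering, this issue does not arise, because outlier labels may be changed for free.

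We ask whether the repeated spending is necessary. We are not aware of an earlier lower bound on the number of marks that grows with the uncertainty about the optimum. We prove two such bounds and give algorithms that match them.

### 1.1. Our results

**Formulating the problem.** The input is a sequence $V=(u_1,\dots,u_n)$ in $\mathbb R^d$, with $n\ge 2$, fixed before the algorithm tosses its coins. The algorithm is given integers $k,z\ge1$ and an additive tolerance $\xi>0$. Let OPT be the least $k$-means cost of a set $V_{\rm in}$ obtained by deleting at most $z$ points. The optimal centers may lie anywhere in $\mathbb R^d$. For $\Delta\ge2$, we say that the input has *range* $\Delta$ if
$$\mathrm{OPT}+\xi\le\Delta\xi .$$

On seeing $u_t$, the algorithm may add it to the set $C$ of centers and may add it to the set $M$ of marked points. We consider two objectives:
$$\text{inlier cost}=\sum_{u\in V_{\rm in}\setminus M}d^2(u,C),\qquad \text{total cost}=\sum_{u\in V\setminus M}d^2(u,C).$$
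Here $C$ is the final set of centers and $V_{\rm in}$ is an optimal inlier set. If there are several optimal inlier sets, our results hold for any fixed choice. A run has *ratio* $\alpha$ if its cost is at most $\alpha(\mathrm{OPT}+\xi)$.

For $L\ge\log n$, Theorem 2 of Bhaskara and Ruwanpathirana (2020) gives a constant ratio for the inlier cost, with $O(kL\log\Delta)$ centers and $O(z\log\Delta)$ marks. Our first result saves up to a factor $\log L$ in the marks. Below, $K$ is a sufficiently large absolute constant.

**Theorem 1** *Let $\epsilon\in(0,1)$, $\alpha\ge4$ and $K\epsilon^{-4}\log(n/\epsilon)\le L\le z/k$. There is an online algorithm, which is not given $\Delta$, that satisfies the following with probability at least $1-\epsilon$ on every input of range $\Delta$:*

1. *The inlier cost is at most $\alpha(\mathrm{OPT}+\xi)$.*
2. *$|C|\le30kL\log\Delta$.*
3. *$|M|\le(1+\epsilon)mz$ for every integer $m\ge1$ with $\Delta\le(\epsilon^4\alpha L/K)^m$.*

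The total cost is governed by the following function, defined for $a\ge1$ and $R>0$:
$$F(a,R)=1+\sup_{m\in\{1,2,\dots\}}m\big(1-aR^{-1/m}\big)_+ .$$

**Theorem 2** *Let $\epsilon$ and $L$ be as in Theorem 1, and let $a\ge1$. There is an online algorithm, which is not given $\Delta$, that satisfies the following with probability at least $1-\epsilon$ on every input of range $\Delta$:*

1. *The total cost is at most $(2+\epsilon)a(\mathrm{OPT}+\xi)$.*
2. *$|C|\le30kL\log\Delta$.*
3. *For every $\gamma\in(0,1]$,*
$$|M|\le(1+\epsilon)z\big(F(a,3\Delta/\gamma)+\gamma\big)+O(\epsilon^{-1}\log(z\Delta)).$$

Both algorithms process a point with one nearest-center query and a constant number of heap and dictionary operations.

**Lower bounds.** Our main results are the converses. Fix $k,z,\xi,\Delta$ and $n$. An *$(\alpha,c,b,p)$-algorithm* is an online algorithm that, on every input of length $n$ and range $\Delta$ in any dimension, has probability at least $p$ of achieving ratio $\alpha$ with $|C|\le c$ and $|M|\le b$. It may know all of these parameters and use unlimited time and memory.

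**Theorem 3** *Let $k\ge2$, $\alpha,L\ge1$, $\epsilon\in(0,1)$ and $z\ge2kL/\epsilon$. Let $m\ge1$ be an integer with*
$$\Delta\ge2\,(128\alpha L/\epsilon^2)^{m-1}\qquad\text{and}\qquad n\ge(7mz)^4 .$$
*Every $(\alpha,mkL,b,p)$-algorithm for the inlier cost has $b\ge(p-3\epsilon)mz$.*

**Theorem 4** *Let $k\ge1$ and $\alpha\ge2$, and put $a=\frac\alpha2\big(1+(\frac\alpha2)^{1-k}\big)$. If $n\ge z(1+\log_a\Delta)$, then every $(\alpha,c,b,p)$-algorithm for the total cost has*
$$b+c\ \ge\ p\,z\,F\Big(a,\frac{a-1}{2a}\Delta\Big).$$

Theorems 1 and 3 determine the best bound on marks in the setting of Bhaskara and Ruwanpathirana (2020).

**Corollary 5** *Fix $\alpha\ge4$ and $p\in(0,1)$. There is a constant $K'$ for which the following holds. Suppose $k\ge2$, $L\ge K'\log n$, $z\ge K'kL\log L$ and $n\ge(7z\log\Delta)^4$. Then the least $b$ admitting an $(\alpha,30kL\log\Delta,b,p)$-algorithm for the inlier cost is*
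$$\Theta\Big(z\Big(1+\frac{\log\Delta}{\log L}\Big)\Big).$$

For example, take constant $k\ge2$, $z=\lfloor n^{1/5}\rfloor$ and $\Delta=n$. With any sufficiently large polylogarithmic number of centers, the answer is $\Theta(z\log n/\log\log n)$.

Theorems 2 and 4 give sharper information about the total cost.

**Corollary 6** *Let $\Delta\to\infty$, $z/(k\log n\log\Delta)\to\infty$ and $n/(z\log\Delta)\to\infty$. Consider algorithms for the total cost with $o(z)$ centers and success probability $1-o(1)$.*

1. *If $\alpha>2$ is fixed and $k\to\infty$, the optimal number of marks for ratio $\alpha$ is*
$$(1+o(1))\frac{z\ln\Delta}{1+\lambda},\qquad\text{where }\lambda>0\text{ solves }e^\lambda=\frac\alpha2(1+\lambda).$$
2. *If $\beta>1$ is a fixed non-integer, the optimal ratio with $\beta z$ marks is $\Theta(\Delta^{1/\lfloor\beta\rfloor})$. This holds for all $k\ge1$.*

In part 1, ratio 4 costs about $0.373\,z\ln\Delta$ marks, and the coefficient tends to 1 as $\alpha\downarrow2$. In part 2, a budget of $1.99z$ marks improves on $1.01z$ by at most a constant factor, whereas $2.01z$ marks reduce the ratio from $\Theta(\Delta)$ to $\Theta(\sqrt\Delta)$.

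The corollaries also separate the two objectives. For the inlier cost, raising $L$ reduces the order of the number of marks. For the total cost, no budget of $o(z)$ centers improves the leading constant in part 1.

## 2. Notation and outline

We write $d^2(u,S)=\min_{x\in S}\|u-x\|^2$, which is infinite for empty $S$, and $x_+=\max(x,0)$. Repeated points are counted with multiplicity, and $\log$ has base 2. We put $D=\mathrm{OPT}+\xi$. In Sections 3 and 4 we set $\delta=\epsilon/12$, and we fix an optimal inlier set $V_{\rm in}$ with centers $C^*$ and the corresponding $k$ clusters.

### 2.1. Outline of the paper

Section 3 gives the procedure for opening centers that both algorithms use. It turns the stream into a sequence of numbers whose sum, after removing about $z$ of the largest, is at most about $2D$. Section 4 gives two marking rules that look only at these numbers. Section 5 proves the lower bounds and can be read independently. One structural lemma and the calculations behind the corollaries are in the appendices.

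## 3. Choosing the centers

> **Algorithm 1: Sampling against a running trimmed cost**
>
> **Input:** Points $u_1,u_2,\dots$ and parameters $k,z,\xi,L,\delta$.
>
> Create $s=\lfloor(1+\delta)z\rfloor$ slots, each holding the value $\xi/s$. Set $Y_0=\xi$, and open $u_1$ when it arrives.
>
> **For** $t=1,2,\dots$:
> 1. Let $x_t=d^2(u_t,C)$.
> 2. Add $u_t$ to $C$ with probability $p_t=kL\cdot\min(x_t/Y_{t-1},\,1/z)$.
> 3. If $x_t$ exceeds the smallest slot value, let $y_t$ be that value and overwrite it with $x_t$. Otherwise let $y_t=x_t$.
> 4. Set $Y_t=Y_{t-1}+y_t$.

**Description of Algorithm 1.** Step 2 is Meyerson's rule with the cap $kL/z\le1$ of Bhaskara and Ruwanpathirana (2020). In place of a doubled guess, it uses the running quantity $Y_t$.

We say that $y_t$ is *released* at step $t$. The slots always hold the $s$ largest values among $x_1,\dots,x_t$ and the $s$ initial values. Hence $Y_t-\xi$ is the sum of all the other values.

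### 3.1. Analysis

As in the usual analyses of Meyerson's rule, we count openings scale by scale and compare them with the sum of the opening probabilities (Meyerson, 2001; see also Cohen et al., 2026). The factor 2 comes from the classical simplex packing bound (Rankin, 1955).

**Definition 7** *The* level *of $x>0$ is $\lfloor\log_{1+\delta}x\rfloor$. A point $u_t$ is* capped *if $x_t\ge Y_{t-1}/z$. It is* bad *if it is an inlier and*
$$x_t>\max\big\{2(1+\delta)^2d^2(u_t,C^*),\ \delta D/n\big\}.$$

**Lemma 8** *The following hold in every run.*

1. *The number of opened bad points is $O(k\delta^{-2}\log(n/\delta))$.*
2. *For every $\theta>0$, the opened bad points with $x_t\le\theta$ satisfy $\sum x_t\le2k\theta/\delta^2$.*

**Proof** Fix an optimal cluster with center $\mu$ and a level $\ell$. Let $c_1,\dots,c_q$ be its opened bad points whose values $x_t$ have level $\ell$. Badness gives $\|c_i-\mu\|^2\le\frac12(1+\delta)^{\ell-1}$. Of any two of these points, the earlier was a center when the later arrived, so their squared distance is at least $(1+\delta)^\ell$. Therefore
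$$\binom q2(1+\delta)^\ell\le\sum_{i<j}\|c_i-c_j\|^2\le q\sum_i\|c_i-\mu\|^2\le\frac{q^2}2(1+\delta)^{\ell-1}.$$
This gives $q\le(1+\delta)/\delta$.

Two points in one optimal cluster have squared distance at most $2\,\mathrm{OPT}$. Thus each cluster has at most one opened point with $x_t>2D$. The remaining bad values lie in $(\delta D/n,2D]$, which meets $O(\delta^{-1}\log(n/\delta))$ levels. This proves part 1.

The upper endpoints of the levels meeting $(0,\theta]$ sum to at most $(1+\delta)^2\theta/\delta$. So the sum in part 2 is at most $(1+\delta)^3k\theta/\delta^2\le2k\theta/\delta^2$. ■

Let $X_t$ indicate that step 2 opens $u_t$. For any weights $\omega_t\ge0$ determined before the $t$-th coin toss,
$$\mathbb E\sum_t\omega_tp_t=\mathbb E\sum_t\omega_tX_t. \tag{1}$$
The value $x_t$, and whether $u_t$ is bad or capped, are determined before that toss.

**Lemma 9** *With probability at least $1-\delta$, both of the following hold.*

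1. *$Y_n\le(2+8\delta)D\le3D$.*
2. *The inliers that are not both bad and capped satisfy $\sum x_t\le3D$.*

**Proof** Apply (1), Lemma 8(1) and Markov's inequality. With probability at least $1-\delta$,
$$\sum_{u_t\text{ bad}}p_t=O(k\delta^{-3}\log(n/\delta)).$$
By the assumption on $L$, this is at most $\delta kL$. Consequently at most $\delta z$ bad points are capped, and the uncapped bad points satisfy $\sum x_t\le\delta Y_n$. The sum in part 2 is then at most
$$A:=2(1+\delta)^2\mathrm{OPT}+\delta D+\delta Y_n.$$

The outliers and the capped bad points number at most $s$ in total. Deleting their values leaves a sum of at most $\xi+A$, including the initial slot values. Deleting the $s$ largest values leaves no more than this, so $Y_n-\xi\le\xi+A$. Rearranging gives
$$Y_n\le\frac{2(1+\delta)^2+\delta}{1-\delta}D\le(2+8\delta)D,$$
since $\delta\le1/12$. Substituting back gives $A\le3D$. ■

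**Lemma 10** *With probability at least $1-\delta$, at most $30kL\log\Delta$ centers are opened at steps with $Y_{t-1}\le3D$.*

**Proof** Let phase $i$ consist of the steps with $2^i\xi\le Y_{t-1}<2^{i+1}\xi$. Set aside the last step of a phase. Just before that step, at most $s$ of the phase's values $x_t$ are in slots. Its other values have been released during the phase, so they sum to less than $2^i\xi$. Hence
$$\sum_{t\text{ in phase }i}p_t\le kL\Big(1+\frac{s+1}z\Big)\le4kL.$$

At most $\log(6\Delta)$ phases contain a step with $Y_{t-1}\le3D$. Over those steps, we therefore have $\sum p_t\le B:=4kL\log(6\Delta)$ in every run.

The sum of $X_t-p_t$ over the same steps is a sum of martingale differences, with second moment at most $B$. By Chebyshev's inequality, it exceeds $B$ with probability at most $1/B\le\delta$. Otherwise, counting $u_1$, at most $1+2B\le30kL\log\Delta$ centers are opened. ■

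Lemmas 9 and 10 together give the bound on $|C|$ in Theorems 1 and 2.

## 4. Marking outliers

Neither marking rule affects Algorithm 1. Since centers are never removed, an unmarked point $u_t$ costs at most $x_t$.

### 4.1. A threshold rule for the inlier cost

Put $\tau=\delta^3\alpha L/24$, and mark $u_t$ exactly when $x_t>\tau Y_{t-1}/z$. The threshold for marking is thus $\tau$ times the threshold for capping. We can afford this gap because few inliers fall inside it.

**Proof** [of Theorem 1] Let $\theta=3\tau D/z$, which does not depend on the coins. By (1), Lemma 8(2) and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{u_t\text{ bad},\ x_t\le\theta}p_tx_t\le2k\theta/\delta^3 .$$
Assume this event and those of Lemmas 9 and 10. All three hold with probability at least $1-3\delta\ge1-\epsilon$.

An unmarked capped point has $x_t\le\theta$ and $p_t=kL/z$. The unmarked capped bad points therefore cost at most
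$$\frac z{kL}\cdot\frac{2k\theta}{\delta^3}=\frac{\alpha D}4 .$$
The other inliers cost at most $3D\le3\alpha D/4$. This proves the bound on the cost.

Now let $q=s+\lceil\delta z\rceil$. Since $z\ge L\ge1/\delta$, we have $q\le(1+3\delta)z$. Consider $q$ consecutive marks, the first at step $t$. All their values exceed $\tau Y_{t-1}/z$. Once the last of them has been processed, at least $\delta z$ of these values have been released. So $Y$ has grown by a factor of at least $1+\delta\tau$.

If $|M|\ge mq$, it follows that
$$3\Delta\ge Y_n/\xi>(\delta^4\alpha L/24)^m.$$
For $K\ge72\cdot12^4$, this contradicts $\Delta\le(\epsilon^4\alpha L/K)^m$. Hence $|M|<mq\le(1+\epsilon)mz$. ■

### 4.2. A fractional rule for the total cost

When $y_t$ is released, we allow ourselves a further cost of $ay_t$. This pays for a fraction $ay_t/x_t$ of the current point. We round these fractions separately at each level.

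> **Algorithm 2: Marking for the total cost**
>
> Keep one counter for each level, initially zero. After step $t$ of Algorithm 1:
> 1. If $x_t\le ay_t$, leave $u_t$ unmarked.
> 2. Otherwise, add $ay_t/x_t$ to the counter for the level of $x_t$. If that counter is now at least 1, subtract 1 from it and leave $u_t$ unmarked. If it is below 1, mark $u_t$.

**Lemma 11** *Let $a\ge1$.*

1. *If $0<v_0<\dots<v_r$, then $1+\sum_{i=1}^r(1-av_{i-1}/v_i)_+\le F(a,v_r/v_0)$.*
2. *For all $R,R_0>0$, we have $F(a,R)\le F(a,R_0)+R/R_0$.*

**Proof** For part 1, suppose $m\ge1$ summands are positive; if none is, the claim is immediate. The product of their ratios $v_{i-1}/v_i$ is at least $v_0/v_r$. By the AM–GM inequality, these summands total at most $m(1-a(v_r/v_0)^{-1/m})$.

For part 2, each function $x\mapsto m(1-ae^{-x/m})_+$ is nondecreasing and 1-Lipschitz. Therefore
$$F(a,R)\le F(a,R_0)+(\ln(R/R_0))_+\le F(a,R_0)+R/R_0. \qquad\blacksquare$$

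**Proof** [of Theorem 2] Assume the events of Lemmas 9 and 10. Let $I_\ell$ be the set of steps that use the counter for level $\ell$. Exactly $\lfloor\sum_{t\in I_\ell}ay_t/x_t\rfloor$ of their points are unmarked. Values in one level differ by a factor of at most $1+\delta$, so these points cost at most $(1+\delta)a\sum_{t\in I_\ell}y_t$. Including the steps with $x_t\le ay_t$, the total cost is at most
$$(1+\delta)aY_n\le(1+\delta)(2+8\delta)aD\le(2+\epsilon)aD.$$

To count marks, assign each step a charge:

- $1$, if $x_t$ enters a slot and stays there to the end;
- $(1-ay_t/x_t)_+$, if $x_t$ enters a slot and is later overwritten;
- $0$, if $x_t$ never enters a slot.

Every step in $I_\ell$ has $x_t>y_t$, so its value enters a slot and exceeds $\xi/s$. The number of marks in $I_\ell$ is at most $1+\sum_{t\in I_\ell}(1-ay_t/x_t)$, and hence at most one more than the total charge of $I_\ell$. If all values of $I_\ell$ exceed $Y_n$, none is ever released. Each then has charge 1, and the extra unit is unnecessary. Only $O(\delta^{-1}\log(z\Delta))$ levels meet $[\xi/s,Y_n]$. Thus $|M|$ exceeds the sum of all charges by at most this amount.

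Consider a slot that is overwritten at least once, with successive values $\xi/s=v_0<\dots<v_r$. Put $R=v_{r-1}/v_0$. Applying Lemma 11(1) to $v_0,\dots,v_{r-1}$ shows that the charges for this slot sum to at most $F(a,R)$.

The values $v_{r-1}$ of different slots are released at different steps. Their sum is therefore at most $Y_n\le3\Delta\xi$, which gives $\sum R\le3s\Delta$. By Lemma 11(2) with $R_0=3\Delta/\gamma$, all charges sum to at most $s(F(a,3\Delta/\gamma)+\gamma)$. Since $s\le(1+\epsilon)z$, the theorem follows. ■

## 5. Lower bounds on the number of marks

Both proofs use a *master sequence* of growing scale that can be cut off at many places, a device familiar from lower bounds on centers (Liberty et al., 2016). Each hard input is a prefix of the master sequence, followed by enough copies of the origin to make its length $n$. All vectors $e$ with distinct subscripts are orthonormal.

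We may assume that the budgets $|C|\le c$ and $|M|\le b$ hold in every run. Indeed, suppressing decisions that would exceed a budget does not change any successful run. We run the algorithm with the same coins on all hard inputs. Its decision on a point of the master sequence then does not depend on where the sequence is later cut.

### 5.1. The total cost

**Proof** [of Theorem 4] Note that $a>1$ and $a\ge\alpha/2$. Put $R=\frac{a-1}{2a}\Delta$.

First present $z$ mutually orthogonal points of squared norm $2\alpha\Delta\xi$, followed by copies of the origin. Here $\mathrm{OPT}=0$, and a successful run must open or mark all $z$ points. Thus $b+c\ge pz$. It remains to prove
$$b+c\ge pz\big(1+m(1-a/w)\big) \tag{2}$$
for every integer $m\ge1$ such that $w:=R^{1/m}>a$.

Let $v_j=\xi w^j/z$ for $1\le j\le m$, and let $v_{m+1}=\alpha\Delta\xi$. The master sequence consists of batches $1,\dots,m+1$. Batch $j$ contains the $z$ points
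$$\sqrt{v_j}\,(e_j+e_{j,l}),\qquad l=1,\dots,z.$$
Since $m<\log_a\Delta$, the sequence has length at most $n$. A point of batch $j$ has squared distance at least $2v_j$ from every other input point, including the origin. It therefore costs at least $2v_j$ unless it belongs to $C\cup M$.

Cut the sequence after batch $j$. One feasible solution discards batch $j$, puts a center at the origin, and puts centers at $\sqrt{v_i}\,e_i$ for the batches $i$ with $j-k<i<j$. Points of those batches cost at most $v_i$ each. Points of earlier batches cost at most $2v_i$ each. Hence
$$D\le\xi+\xi\sum_{i=1}^{j-1}w^i+\xi\sum_{i=1}^{j-k}w^i\le(1+w^{1-k})\,\xi\sum_{i=0}^{j-1}w^i. \tag{3}$$
For $j\le m+1$, this is at most $2\xi w^m\frac a{a-1}=\Delta\xi$. So all these inputs have range $\Delta$.

Let $f_i$ be the fraction of batch $i$ that is opened or marked. Since $w>\alpha/2$, we have $\alpha(1+w^{1-k})\le2a$. If the run cut after batch $j\le m$ succeeds, then (3) gives
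$$2\xi\sum_{i=1}^j(1-f_i)w^i\le\alpha D\le\frac{2a\xi}w\sum_{i=1}^jw^i .$$
Equivalently, $\sum_{i\le j}f_iw^i\ge(1-a/w)\sum_{i\le j}w^i$. This happens with probability at least $p$, and the $f_i$ are always nonnegative. Therefore
$$Q_j:=\sum_{i=1}^j\big(\mathbb Ef_i-p(1-a/w)\big)w^i\ \ge\ 0\qquad(1\le j\le m).$$
Summation by parts yields
$$\sum_{i=1}^m\big(\mathbb Ef_i-p(1-a/w)\big)=w^{-m}Q_m+\sum_{j=1}^{m-1}(w^{-j}-w^{-j-1})Q_j\ge0 .$$

Finally, a successful run on the whole master sequence has $f_{m+1}=1$, because $2v_{m+1}>\alpha\Delta\xi$. Thus $\mathbb Ef_{m+1}\ge p$. Since $z\sum_if_i\le b+c$ in every run, (2) follows. ■

**Remark.** The argument also applies when decisions can be revised. Suppose an algorithm may replace $C$ and $M$ at each step by arbitrary subsets of the points seen. Suppose also that it has ratio $\alpha$ for the total cost with probability at least $p$ after each prefix. Let $f_i$ count the points that *ever* belong to $C\cup M$. The same inequalities show that, on some input of range $\Delta$, the expected number of such points is at least the bound of Theorem 4.

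### 5.2. The inlier cost

The preceding instance does not suffice here, since its expensive points are outliers at the moment of the cut. We need the newest points to be inliers, wherever the sequence ends.

**Outline of the argument.** We present many small, tight groups, each farther from the origin than the one before. Every optimal solution will use $k-1$ of its centers on the newest $k-1$ groups. The algorithm can afford a center in only a small fraction of the groups. It must therefore mark most points of the others, in case the sequence ends there.

**The construction.** Set
$$h=\Big\lfloor\frac{\epsilon z}{kL}\Big\rfloor\ge2,\qquad G=\Big\lfloor\frac zh\Big\rfloor+1,\qquad w=\frac{128\alpha L}{\epsilon^2}.$$
These choices satisfy
$$z<Gh\le z+h\le2z,\qquad kh\le\epsilon z,\qquad (k-1)h\ge\frac{\epsilon z}{4L}. \tag{4}$$

The master sequence has batches $0,1,\dots,m$. Each batch has $G$ groups of $h$ points. The $i$-th group of batch $j$, for $1\le i\le G$, has index $g=jG+i$ and *value*
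$$v_g=\frac{\xi w^j}{16z}\Big(1+\frac iG\Big).$$
Groups arrive in order of their indices, and $v_{g+1}\ge(1+\frac1{2G})v_g$. Group $g$ consists of the points
$$\sqrt{v_g}\,e_g+\frac\eta g\,e_{g,l},\qquad l=1,\dots,h,$$
where $\eta>0$ is small.

Split each of the batches $1,\dots,m$ into *blocks* of $k-1$ consecutive groups, leaving fewer than $k-1$ groups over. For a block $B$, let $V_B$ be the input obtained by cutting the sequence immediately after $B$.

**Lemma 12** *For sufficiently small $\eta>0$, the following hold for every block $B$. If $B$ lies in batch $j$, then $V_B$ has $\mathrm{OPT}\le\xi w^{j-1}$. Moreover, every optimal inlier set of $V_B$ contains all points of $B$.*

The proof is in Appendix A.

**Proof** [of Theorem 3] Let $B$ be a block in batch $j$. By Lemma 12, the input $V_B$ has $D\le2\xi w^{j-1}\le\Delta\xi$.

Call a point of a group *exposed* if it is unmarked and no point of its group is opened. An exposed point of $B$ is an inlier of $V_B$. Its squared distance from every center is at least $\xi w^j/(16z)$. In a successful run on $V_B$, the number of exposed points of $B$ is therefore at most
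$$\frac{2\alpha\xi w^{j-1}}{\xi w^j/(16z)}=\frac{32\alpha z}w=\frac{\epsilon^2z}{4L}\le\epsilon(k-1)h .$$
So the expected fraction of $B$ that is not exposed is at least $p(1-\epsilon)$.

Whether a point of $B$ is exposed is decided before the cut. We may thus add these bounds within a single run on the whole master sequence. By (4), the blocks together contain at least $(1-\epsilon)mz$ points. On the other hand, at most
$$|M|+h|C|\le b+hmkL\le b+\epsilon mz$$
points of the groups are not exposed. Hence $b+\epsilon mz\ge p(1-\epsilon)^2mz$, and so $b\ge(p-3\epsilon)mz$. ■

Both constructions use dimension $O(mz)$. We have not determined the trade-offs in fixed dimension, the leading constant of Corollary 6(1) for fixed $k$, or the optimal number of marks for the inlier cost when $k=1$.

## References

B. V. Ashwinkumar and R. Kleinberg. Randomized online algorithms for the buyback problem. In *WINE*, 2009.

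A. Bhaskara and A. K. Ruwanpathirana. Robust algorithms for online $k$-means clustering. In *ALT*, PMLR 117:148–173, 2020.

A. Bhaskara, S. Vadgama, and H. Xu. Greedy sampling for approximate clustering in the presence of outliers. In *NeurIPS*, 2019.

R. Bhattacharjee and M. Moshkovitz. No-substitution $k$-means clustering with adversarial order. In *ALT*, 2021.

M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. In *STOC*, 2003.

E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer. Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669, 2026.

C. Grunau and V. Rozhoň. Adapting $k$-means algorithms for outliers. In *ICML*, 2022.

X. Guo, J. Kulkarni, S. Li, and J. Xian. Consistent $k$-median: Simpler, better and robust. In *AISTATS*, 2021.

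R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *STOC*, 2018.

E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online $k$-means clustering. In *ALENEX*, 2016.

A. Meyerson. Online facility location. In *FOCS*, 2001.

M. Moshkovitz. Unexpected effects of online no-substitution $k$-means clustering. In *ALT*, 2021.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

## Appendix A. Optimal solutions of the hard instances

**Proof** [of Lemma 12] A solution is a partition of $V_B$ into an outlier set of size at most $z$ and clusters $S_0,\dots,S_{k-1}$, some possibly empty. Each cluster is served by its mean.

The vectors $e_g$ and $e_{g,l}$ span orthogonal subspaces. The cost of a partition thus has the form $\Phi+\eta^2\Psi$, where $\Phi$ and $\Psi$ do not depend on $\eta$. There are finitely many blocks and partitions. For sufficiently small $\eta$, every optimal partition therefore minimizes $\Phi$.

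For a point $u$ of group $g$, put $v_u=v_g$. If $u$ lies in a cluster, let $n_u$ be the number of points of group $g$ in that cluster. For copies of the origin, put $v_u=n_u=0$. By orthogonality, a nonempty cluster $S$ contributes
$$\Phi(S)=\sum_{u\in S}v_u\Big(1-\frac{n_u}{|S|}\Big). \tag{5}$$

*Step 1: the value of the optimum.* Let $q=z+(k-1)h$. The input contains batch 0 and the block $B$, so by (4) it has more than $q$ nonzero points. Let $v_*>0$ be the $(q+1)$-st largest of their values, and let $W$ be the sum of all but the $q$ largest.

Make each group of $B$ a cluster, discard the next $z$ points in decreasing order of value, and put everything else in one cluster. This partition has $\Phi\le W$. Since $q\ge z+h\ge Gh$, no point of batch $j$ contributes to $W$. Thus
$$W\le\sum_{i=0}^{j-1}2z\cdot\frac{2\xi w^i}{16z}\le\frac{\xi w^{j-1}}2 .$$
For small $\eta$, this gives $\mathrm{OPT}\le\xi w^{j-1}$.

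*Step 2: a fractional description of an optimum.* Fix an optimal partition. Let $N=(m+1)Gh$ be the length of the master sequence, so that $kh\le z\le N\le4mz$. We have $n\ge(7mz)^4\ge7N^4$. Hence some cluster, say $S_0$, contains at least $(n-N-z)/k\ge5hN^3$ copies of the origin.

For each nonzero point $u$, define
$$\varphi_u=\begin{cases}1&\text{if $u$ is an outlier},\\ n_u/|S_i|&\text{if }u\in S_i\text{ with }i\ge1,\\ 0&\text{if }u\in S_0,\end{cases}\qquad\text{and let}\qquad P=\sum_u(1-\varphi_u)v_u .$$
By (5), $(1-\frac1{5N^3})P\le\Phi\le W$. Since $W\le Nv_*$, it follows that
$$P-W\le\frac{2W}{5N^3}<\frac{v_*}{2N^2}. \tag{6}$$

For $i\ge1$, the sum of $\varphi_u$ over a nonempty cluster $S_i$ is the average of $n_u$ over that cluster. It is at most $h$, so $\sum_u\varphi_u\le q$. The $q$ largest values sum to $qv_*+\sum_u(v_u-v_*)_+$. This gives the identity
$$P-W=v_*\Big(q-\sum_u\varphi_u\Big)+\sum_{v_u>v_*}(1-\varphi_u)(v_u-v_*)+\sum_{v_u<v_*}\varphi_u(v_*-v_u), \tag{7}$$
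where the sums range over nonzero points. Every term on the right is nonnegative.

*Step 3: each of $S_1,\dots,S_{k-1}$ is one complete group.* Suppose first that some $S_i$ with $i\ge1$ is not a nonempty union of complete groups. Then either it is empty, or it has a point with $n_u\le h-1$. At most $N$ of its points have $n_u=h$. In either case, its contribution to $\sum_u\varphi_u$ is at most $h-1/(N+1)$. The first term of (7) is then at least $v_*/(N+1)$, contradicting (6).

Suppose next that $S_i$ is a union of at least two complete groups. One of them has a value different from $v_*$. A point $u$ of that group satisfies
$$\frac1N\le\varphi_u\le\frac12,\qquad |v_u-v_*|\ge\frac{v_*}{2G+1}\ge\frac{v_*}{2N}.$$
It contributes at least $v_*/(2N^2)$ to (7), again contradicting (6).

*Step 4: these are the groups of $B$.* Suppose a group $g$ of $B$ is not among $S_1,\dots,S_{k-1}$. Then one of those clusters is a group $g'$ that precedes $B$, so $g'<g$. Exchange the roles of the two groups in the partition, point by point.

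If group $g$ met $S_0$, the exchange strictly decreases $\Phi$, by (5) and $v_{g'}<v_g$. This contradicts the minimality of $\Phi$.

Otherwise, group $g$ consisted entirely of outliers. The exchange then replaces a cluster of cost $(h-1)(\eta/g')^2$ by one of cost $(h-1)(\eta/g)^2$, and changes no other cluster. Since $h\ge2$, this contradicts optimality.

Hence all points of $B$ are inliers. ■

## Appendix B. Proofs of the corollaries

### B.1. Proof of Corollary 5

For the upper bound, apply Theorem 1 with $\epsilon=1-p$. When $K'$ is large enough, its hypotheses hold and $\epsilon^4\alpha L/K\ge\sqrt L$. We may then take $m=\lceil2\log\Delta/\log L\rceil$.

For the lower bound, let $\epsilon=p/6$ and $L'=K_1L\log L$, for a constant $K_1\ge1$ chosen below. Put
$$w=\frac{128\alpha L'}{\epsilon^2},\qquad m=1+\Big\lfloor\frac{\log(\Delta/2)}{\log w}\Big\rfloor .$$
Then $m\le\log\Delta\le2m\log w$, and
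$$\log w\le\big(2+\log(128\alpha K_1/\epsilon^2)\big)\log L.$$
Choose $K_1$ so large that $K_1\ge60\big(2+\log(128\alpha K_1/\epsilon^2)\big)$. This gives $30kL\log\Delta\le mkL'$.

If $K'\ge2K_1/\epsilon$, Theorem 3 applies with $L'$ in place of $L$. It yields
$$b\ge\frac{pmz}{2}=\Omega\Big(z\Big(1+\frac{\log\Delta}{\log L}\Big)\Big). \qquad\blacksquare$$

### B.2. Proof of Corollary 6

For the upper bounds, use Theorem 2 with $L=K\epsilon^{-4}\log(n/\epsilon)$. Let $\epsilon\to0$ slowly enough that $kL\log\Delta=o(z)$. Then $L\le z/k$ eventually. Both the number of centers and the additive term in the number of marks are $o(z)$.

*Part 1.* For $a>1$, define
$$\kappa(a)=\max_{x>0}\frac{1-ae^{-x}}x .$$
Differentiation shows that the maximizer is the unique positive solution of $e^x=a(1+x)$, and that the maximum is $1/(1+x)$. In particular, $\kappa$ is continuous and $\kappa(\alpha/2)=1/(1+\lambda)$. (The same equation determines the optimal ratio in the randomized buyback problem of Ashwinkumar and Kleinberg, 2009.)

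For $R>1$ and $x=(\ln R)/m$, we have
$$m(1-aR^{-1/m})=\frac{1-ae^{-x}}x\ln R. \tag{8}$$
Thus $F(a,R)\le1+\kappa(a)\ln R$. Theorem 2 with $a=\alpha/(2+\epsilon)$ and $\gamma=1$ now gives at most $(\kappa(\alpha/2)+o(1))z\ln\Delta$ marks.

In Theorem 4, the assumption $k\to\infty$ gives $a\to\alpha/2$. So $R=\frac{a-1}{2a}\Delta$ satisfies $\ln R=\ln\Delta-O(1)$. Taking $m=\lceil(\ln R)/\lambda\rceil$ in (8) gives $F(a,R)\ge(\kappa(\alpha/2)-o(1))\ln\Delta$. Since $p=1-o(1)$ and $c=o(z)$, the lower bound matches.

*Part 2.* Let $m=\lfloor\beta\rfloor$. For the upper bound, take $\gamma=(\beta-m)/2$ and $a=(3\Delta/\gamma)^{1/m}$. In the definition of $F(a,3\Delta/\gamma)$, all terms with index at least $m$ vanish, so $F(a,3\Delta/\gamma)\le m$. Theorem 2 gives ratio $O(\Delta^{1/m})$ with at most $(m+\gamma+o(1))z$ marks, which is eventually below $\beta z$.

For the lower bound, suppose ratio $\alpha$ is achievable, and apply Theorem 4 with $\alpha'=\max(\alpha,4)$. Its parameter $a$ satisfies $2\le a\le\alpha'$, so $\frac{a-1}{2a}\Delta\ge\Delta/4$. Hence
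$$\beta+o(1)\ge1+m\big(1-\alpha'(\Delta/4)^{-1/m}\big).$$
Rearranging gives
$$\alpha'\ge\frac{m+1-\beta-o(1)}m\,(\Delta/4)^{1/m}.$$
The right side tends to infinity. So eventually $\alpha=\alpha'$, and $\alpha=\Omega(\Delta^{1/m})$. ■
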